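# The Optimal Sample Complexity of Learning Fixed-Structure Bayesian Networks with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case number of examples needed to PAC learn a Bayesian network on a known graph, in terms of the pseudo dimensions of its nodes and the size of its hidden space. The leading term is smaller than that of Dasgupta (1997) by a factor of at least the number of nodes, and it stays finite for continuous hidden variables.

**Keywords:** Bayesian networks, hidden variables, pseudo dimension, sample complexity

## 1. Introduction

Take a Bayesian net with $n$ nodes, in which node $i$ draws its conditional probabilities from a class of pseudo dimension at most $d_i$. Let $X_H$ be the joint space of the hidden variables, and put $d=\sum_i d_i$ and $K=\max\{1,\ln|X_H|\}$. Dasgupta (1997) proved that

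$$\tilde O\left(\frac{n^2dK+n^2\ln(1/\delta)}{\epsilon^2}\right) \tag{1}$$

examples suffice to come within $\epsilon$ of the best such net in Kullback-Leibler divergence, with confidence $1-\delta$. To our knowledge, this is still the best bound at that level of generality.

We prove two results. The first identifies the correct bound. Number the nodes so that $d_1\ge\dots\ge d_n$, and let $r\le n$ be the number of nonzero $d_i$. The sample complexity is

$$\tilde\Theta\left(\frac{\Phi+r^2\ln(1/\delta)}{\epsilon^2}\right),\qquad\text{where}\quad \Phi=\max_{1\le s\le n}\ s^2\,d_s\min\{s,K\}. \tag{2}$$

Maximum likelihood achieves this. Under mild conditions on the parameters, no algorithm does better in the worst case, for any sequence $d_1,\dots,d_n$. Since $sd_s\le d$, we always have

$$\Phi\le nd\min\{n,K\}.$$

The main new tool is a covering bound for marginal log losses that does not depend on the hidden space at all.

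The second result concerns a learner that may answer with an arbitrary distribution. Such a learner needs only $\tilde O((d+r\ln(1/\delta))/\epsilon)$ examples, however many nodes are hidden.

## 2. The relation to earlier bounds

Our bounds are distribution free, and the target need not be representable by the net. They are tight in the worst case over graphs and classes with the given dimensions. Particular classes can be easier, and much of the later literature concerns such cases. For fully observed nets with unrestricted tables, Canonne, Diakonikolas, Kane, and Stewart (2017) give nearly tight bounds in total variation when the target is itself such a net. Bhattacharyya, Gayen, Price, and Vinodchandran (2021) obtain Kullback-Leibler bounds proportional to $1/\epsilon$ for trees. Leland and Choi (2026) treat probabilistic circuits, mainly for targets inside the class.

For tables with hidden nodes, one can round each entry to a grid, as Abe and Warmuth (1992) do for probabilistic automata. This gives a leading term of $n^2d$. It requires a well-behaved parameterization, which finite pseudo dimension does not supply, and it gains nothing when $K$ is small.

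The closest lower bound is due to Xu, Yuan, and Zhan (2026). For fully observed sequence models, they show that a learner confined to the class can need $\Omega(n^2/\epsilon^2)$ examples. This corresponds to (2) with $K$, $\delta$, and the $d_i$ constant.

EXAMPLE 1 Suppose the nodes are Boolean, have at most $p$ parents, and use tables, so that $d_i\le2^p$. With $k\ge1$ hidden nodes, the leading term is of order $n^3k2^p$ in (1), $n^32^p$ by rounding, and $n^2k2^p$ in (2). At a fixed error per node, $\epsilon=\alpha n$, the first two bounds grow linearly with $n$. The third grows only polylogarithmically.

EXAMPLE 2 Suppose one node has dimension $v\ge n^3$ and the others have dimension one. Then $\Phi=v$ for every hidden space, while the leading term of (1) is about $n^2vK$.

## 3. Networks and their dimensions

Node $i$ of a fixed directed acyclic graph takes values in a finite set $X_i$. (Continuous variables are discussed in Section 6.5.) The joint space is $X=X_O\times X_H$, and we write its points as $z=(x,y)$, with $x$ observed and $y$ hidden. If nothing is hidden, $X_H$ is a single point.

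Each node has a class $H_i$ of conditional distributions given its parents. We regard its members as functions on $X$. A hypothesis $h\in H=H_1\times\dots\times H_n$ gives an observation $x$ the probability

$$\psi(h)(x)=\sum_{y\in X_H}\prod_{i=1}^n h_i(x,y).$$

The *pseudo dimension* of a class $G$ of real functions is the largest $v$ for which there are points $z_1,\dots,z_v$ and numbers $t_1,\dots,t_v$ such that $\{j:g(z_j)>t_j\}$ ranges over all subsets of $\{1,\dots,v\}$ as $g$ ranges over $G$. A class of pseudo dimension zero has only one member.

We assume that $H_i$ has pseudo dimension at most $d_i$, where $d_1\ge\dots\ge d_n\ge0$ are integers and $d_1\ge1$. This numbering is unrelated to the graph and to which nodes are hidden. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 4. The learning model

### 4.1. The goal of learning

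Let $0<\epsilon\le n$ and $0<\delta<1$. A learning algorithm receives $m$ independent examples from an arbitrary distribution $P$ on $X_O$. With probability at least $1-\delta$, it must return $\hat h\in H$ such that

$$d_{KL}(P,\psi(\hat h))\le\inf_{h\in H}d_{KL}(P,\psi(h))+\epsilon,$$

where $d_{KL}(P,q)=\sum_xP(x)\ln(P(x)/q(x))$. Equivalently, the expected *log loss* $\mathbf E(-\ln\psi(\hat h))$ must be within $\epsilon$ of the best possible. Running time is not restricted.

### 4.2. Bounded log losses

We make the same assumption as Dasgupta (1997), which goes back to Abe, Takeuchi, and Warmuth (1991): each $H_i$ has an *$(\epsilon/2n,\gamma)$-bounded approximation*. This is a subclass whose members are everywhere at least $\gamma$, and which contains, for each $h_i\in H_i$, some $h_i'\ge e^{-\epsilon/2n}h_i$.

Multiplying over nodes and summing over $y$ gives $\psi(h')\ge e^{-\epsilon/2}\psi(h)$. For upper bounds it is therefore enough to reach accuracy $\epsilon/2$ relative to the subclasses, and from now on $H_i$ denotes the subclass. Put

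$$L=\max\{1,\ln(1/\gamma)\},\qquad \lambda(\eta)=\ln(en^2L^2/\eta).$$

The notation $\tilde O$ hides powers of $L$ and $\lambda(\epsilon)$. Since $|X_i|\le1/\gamma$, we have $K\le nL$.

The class $F_i=\{-\ln h_i:h_i\in H_i\}$ maps $X$ into $[0,L]$ and has pseudo dimension at most $d_i$. For any $f:X\to\mathbf R$, define

$$\ell_f(x)=-\ln\sum_{y}e^{-f(x,y)}.$$

The log losses of the net form the class $F^\psi=\{\ell_f:f\in F_1+\dots+F_n\}$. Directly from the definition,

$$|\ell_f(x)-\ell_g(x)|\le\max_y|f(x,y)-g(x,y)|. \tag{3}$$

In particular, any two members of $F^\psi$ differ by at most $rL$ at every point.

## 5. A lower bound argument

We begin by showing where $\Phi$ comes from. A group of $s$ nodes can change the log loss by an amount of order $s$, provided they act together. Without hidden variables, we arrange this by having them all store the same bit. With hidden variables, they can store a word of an error-correcting code, and the sum over $y$ decodes it. Each bit of the message then has an effect of order $s$, and the message length can be of order $\min\{s,K\}$.

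We use the standard lower bound for agnostic classification (Anthony & Bartlett, 1999, Theorem 5.2). Let $\epsilon',\delta\le c$. Suppose that, for every distribution on $\{1,\dots,q\}\times\{0,1\}$, an algorithm returns with probability at least $1-\delta$ a classifier whose error is within $\epsilon'$ of the best Boolean function's. Then it uses at least $c(q+\ln(1/\delta))/\epsilon'^2$ examples.

LEMMA 1 Hard networks. *Let $n\ge10$, $0\le k\le n/2$, $d_1\le2^{n/8}$, and $1\le t\le r$. There is a net with $n$ Boolean nodes, $k$ of them hidden, whose classes have pseudo dimensions at most $d_1,\dots,d_n$ and whose conditional probabilities are all at least $e^{-21}/2$, with the following property. For $\epsilon,\delta\le c$, every learning algorithm needs at least*

$$\frac{c\,t^2}{\epsilon^2}\left(d_t\min\{t,K\}+\ln\frac1\delta\right)$$

*examples.*

**Proof:** Let $s=\lceil t/8\rceil$. Let $v$ and $b$ be the largest powers of two not exceeding $d_t$ and $\max\{1,\min\{k,s/8\}\}$, respectively. Then $vb\ge c\,d_t\min\{t,K\}$.

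The observed nodes include $\log_2v+\log_2b$ nodes that encode a pair $(u,j)\in\{1,\dots,v\}\times\{1,\dots,b\}$, a label node $a$, and $s$ *output nodes*, which receive the numbers $1,\dots,s$. These are at most $n/8+s/8+1+s\le n/2$ nodes in total. Every node other than an output node is a fixed fair coin without parents. We add isolated coins to bring the number of nodes to $n$ and the number of hidden nodes to $k$.

Given a distribution $\mathcal D$ on triples $(u,j,a)$, let $P$ draw the triple from $\mathcal D$ and set all other observed nodes to 1. For a classifier $\omega=(\omega_{u,j})$, let $\mathrm{ex}(\omega)$ be its error $\mathcal D\{a\ne\omega_{u,j}\}$ minus the least possible error. We will turn any hypothesis with excess log loss at most $\epsilon$ into a classifier with $\mathrm{ex}(\omega)\le2\epsilon/s$. The lemma then follows from the classification bound with $q=vb$.

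Output node $i$ is parameterized by $v$ bits $\theta_{i,1},\dots,\theta_{i,v}$. Its class has at most $2^v$ members, so its pseudo dimension is at most $v\le d_i$. Square brackets below denote indicators.

If $k=0$, then $b=1$, and we let output node $i$ equal 1 with probability $\frac12\exp(-[\theta_{i,u}\ne a])$. The excess log loss is $\sum_i\mathrm{ex}(\theta_{i,\cdot})$. Let $\omega$ be the majority vote of these $s$ classifiers. Wherever $\omega$ is suboptimal, at least half of them are too, so $\mathrm{ex}(\omega)\le2\epsilon/s$.

Now let $k\ge1$, and let $y\in\{0,1\}^b$ consist of $b$ hidden coins. Choose an $s\times b$ matrix $A$ over $GF(2)$ such that the Hamming weight $|Ay|$ is at least $s/4$ for all $y\ne0$. For $b=1$, a column of ones will do. Otherwise $b\le s/8$, and the Gilbert-Varshamov argument applies: by Hoeffding's inequality, a random matrix fails with probability at most $2^be^{-s/8}<1$.

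Let output node $i$ equal 1 with probability

$$\tfrac12\exp\big(-20\,[\theta_{i,u}\ne(Ay)_i]-[y_j\ne a]\big).$$

Write $\theta_u=(\theta_{1,u},\dots,\theta_{s,u})$. On the support of $P$, the likelihood is a fixed constant times

$$Z_\theta(u,j,a)=\sum_{y}\exp\big(-20\,|\theta_u\oplus Ay|-s\,[y_j\ne a]\big).$$

Let $\omega_u\in\{0,1\}^b$ minimize $|\theta_u\oplus A\omega_u|$. By the triangle inequality, every other $y$ has $|\theta_u\oplus Ay|\ge s/8$. Since $b\le s$, these $y$ contribute at most $2^be^{-5s/2}\le e^{-s}/2$ to the sum. Put $w=\exp(-s[\omega_{u,j}\ne a])\ge e^{-s}$. Then

$$w\le Z_\theta\le\tfrac32w\quad\text{if }\theta_u=A\omega_u,\qquad\quad Z_\theta\le(e^{-20}+\tfrac12)w<w\quad\text{otherwise}.$$

So replacing each $\theta_u$ by $A\omega_u$ cannot increase the expected log loss.

After this replacement, the substitution $y\mapsto y\oplus\omega_u$ shows that $Z_\theta(u,j,a)=\zeta_j(\omega_{u,j}\oplus a)$, where $\zeta_j$ does not depend on $\omega$. The bounds above give

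$$g_j:=\ln\frac{\zeta_j(0)}{\zeta_j(1)}\ge s-\ln\frac32\ge\frac s2.$$

Up to a term independent of $\omega$, the expected log loss is $\sum_{u,j}g_j\,\mathcal D(u,j,1-\omega_{u,j})$. The best classifier minimizes every term of this sum. Hence the excess log loss is at least $(s/2)\,\mathrm{ex}(\omega)$, as required. ■

## 6. Sample complexity via covers at every scale

The proof of (1) uses a single cover, at a scale near $\epsilon$. We will show that at every scale $\eta$ the log losses have a cover whose logarithmic size is about $\Phi/\eta^2$. This takes two rules, one for the nodes of large dimension and one for the rest.

### 6.1. Covering numbers and standard estimates

Let $\mathcal N(\eta,G,\|\cdot\|)$ be the least size of a subset of $G$ that comes within distance less than $\eta$ of every member of $G$. A set is *$\eta$-separated* if its members are at pairwise distance at least $\eta$. A maximal separated set is a cover, so it suffices to bound the sizes of finite separated sets.

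For a distribution $Q$ on $X_O$, let $\|\cdot\|_{1,Q}$ and $\|\cdot\|_{2,Q}$ be the $L_1(Q)$ and $L_2(Q)$ seminorms. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

LEMMA 2 Standard estimates.

*(a) (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989.) Let a family of sets have VC dimension at most $v$, and let $t\ge v\ge1$. The family has at most $(et/v)^v$ traces on any $t$ points. For $t$ independent draws from a distribution $\mu$, the largest $\mu$-measure of a member containing none of the draws (zero if there is no such member) has expectation at most $C(v/t)\ln(et/v)$.*

*(b) (Dudley, 1978; in this form, Srebro, Sridharan, & Tewari, 2010.) Let $P^*$ be the empirical distribution of $x_1,\dots,x_m$, and let $G$ have diameter at most $M$ in $L_2(P^*)$. For $0<\alpha\le M$,*

$$\mathbf E\sup_{g\in G}\frac1m\sum_j\sigma_jg(x_j)\le C\alpha+\frac C{\sqrt m}\int_\alpha^M\sqrt{\ln\mathcal N(\eta,G,\|\cdot\|_{2,P^*})}\,d\eta.$$

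*(c) If $G$ has range $[0,L]$ and pseudo dimension at most $v$, then $\mathbf E\sup_{g\in G}\sum_{j\le t}\sigma_jg(z_j)\le CL\sqrt{vt}$ for all $z_1,\dots,z_t$.*

The expectation bound in (a) is the integrated form of the $\epsilon$-net theorem. Part (c) is the usual consequence of (b) and the covering bound of Haussler (1992).

### 6.2. Summing out the hidden variables

Dasgupta's hidden variable rule approximates each class under the uniform distribution on $X_H$, to within a multiple of $1/|X_H|$. This is the source of the factor $K$ in (1). It would be better to weight $y$ by its posterior given $x$, but that posterior depends on the hypothesis being approximated.

We get around this circularity by treating a separated set as a Bayesian learning problem. That device is due to Haussler (1995), and Haussler, Kearns, and Schapire (1994) relate the errors of a posterior draw to the information gained. In those papers the unlabeled examples are independent of the target. Here they depend on it, and the new step is to bound the information they carry.

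LEMMA 3 Hidden variable rule, without the hidden space. *Let $G_1,\dots,G_s$ be classes of functions from $X$ into $[0,L]$, with pseudo dimensions at most $v_1,\dots,v_s\ge1$. Let $V=\sum_iv_i$, and let $f_0:X\to\mathbf R$ be arbitrary. For every distribution $Q$ on $X_O$ and every $\eta>0$,*

$$\ln\mathcal N\big(\eta,\{\ell_f:f\in f_0+G_1+\dots+G_s\},\|\cdot\|_{1,Q}\big)\le C\,VL\ln^3(s+L+L/\eta).$$

**Proof:** Let $\Theta$ be a finite set of functions $f$ for which the $\ell_f$ are $\eta$-separated. Fix a decomposition $f=f_0+f_1+\dots+f_s$ of each. For a large absolute constant $C_0$, set

$$U=\lceil C_0(s+L+L^2/\eta^2)\rceil,\qquad\Lambda=\ln U,\qquad T=UV,\qquad\rho=\frac1{Us}.$$

Call $\tilde f_i(z)=\lceil f_i(z)/\rho\rceil$ the $i$th *label* of $z$. It takes at most $2U^3$ values. Define a distribution on $X$ by

$$\mu_f(x,y)=Q(x)\,e^{\ell_f(x)-f(x,y)}.$$

Draw $f$ uniformly from $\Theta$, and then draw $z_1,\dots,z_T$ independently from $\mu_f$. Let $W_t$ consist of $z_1,\dots,z_t$ and all their labels under $f$. For each $t$, use fresh randomness to draw $g=g^{(t)}$ from the conditional distribution of $f$ given $W_t$. The pairs $(f,g)$ and $(g,f)$ then have the same distribution. Put

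$$p_i(t)=\mathbf E\,\mu_f\{\tilde f_i\ne\tilde g_i\},\qquad \Delta_t=\mathbf E\sum_z\mu_f(z)\,|f(z)-g(z)|.$$

Values with equal labels differ by at most $\rho$, so

$$\Delta_t\le s\rho+L\sum_ip_i(t). \tag{4}$$

The argument has three parts.

*(a) The labels soon become predictable.* Let $v_i'=\max\{v_i,\lceil V/s\rceil\}$. Then $V/s\le v_i'\le V$ and $\sum_iv_i'\le3V$. Condition on $f$. The set $\{\tilde f_i\ne\tilde g_i\}$ is the union of

$$\{g_i>\rho\tilde f_i\}\qquad\text{and}\qquad\{g_i\le\rho(\tilde f_i-1)\}.$$

As $g_i$ ranges over $G_i$, each of these ranges over a family of VC dimension at most $v_i'$. Almost surely, neither set contains any of $z_1,\dots,z_t$, because $g$ agrees with the labels in $W_t$. Since $T/v_i'\le U^2$, Lemma 2(a) gives

$$p_i(t)\le Cv_i'\Lambda/t\qquad\text{for }v_i'\le t\le T.$$

Using $p_i(t)\le1$ for smaller $t$, we obtain

$$\sum_{t=0}^{T-1}\sum_ip_i(t)\le CV\Lambda^2. \tag{5}$$

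By (4), we also have $\Delta_T\le1/U+CL\Lambda/U\le CL/\sqrt U$. We choose $C_0$ so that this is at most $\eta/4$.

*(b) The record $W_T$ often identifies $f$.* When $Q(x)>0$, Jensen's inequality gives

$$\ell_g(x)-\ell_f(x)=-\ln\sum_y\mu_f(y|x)\,e^{f(x,y)-g(x,y)}\le\sum_y\mu_f(y|x)\,|f(x,y)-g(x,y)|.$$

The same holds with $f$ and $g$ exchanged. Therefore

$$\|\ell_f-\ell_g\|_{1,Q}\le\sum_z\big(\mu_f(z)+\mu_g(z)\big)\,|f(z)-g(z)|.$$

At $t=T$, symmetry shows that the right side has expectation $2\Delta_T\le\eta/2$. By separation, $\mathbf P(g\ne f)\le1/2$. Fano's inequality (Cover & Thomas, 1991) now bounds the mutual information from below:

$$I(f;W_T)\ge\tfrac12\ln|\Theta|-\ln2. \tag{6}$$

*(c) The record carries little information.* Fix $t<T$, and consider first the unlabeled point $z_{t+1}$. Its distribution given $W_t$ is $\mathbf E(\mu_g\mid W_t)$. Since $d_{KL}$ is convex, and $f$ and $g$ are independent given $W_t$,

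$$\begin{aligned}I(f;z_{t+1}\mid W_t)&\le\mathbf E\,d_{KL}(\mu_f,\mu_g)\\&=\mathbf E\sum_z\mu_f(z)\big(g(z)-f(z)\big)+\mathbf E\sum_xQ(x)\big(\ell_f(x)-\ell_g(x)\big).\end{aligned}$$

The last term vanishes, because $f$ and $g$ have the same distribution. So this information is at most $\Delta_t$.

Next consider the labels of $z_{t+1}$. Given $W_t$ and $z_{t+1}$, we can guess the $i$th label to be $\tilde g_i(z_{t+1})$, and this guess fails with probability $p_i(t)$. The binary entropy of a number $p$ is at most $p\ln(1/\rho)+\rho$, by comparison with a coin of bias $\rho/(1+\rho)$. By Fano's inequality, the conditional entropy of the $i$th label is therefore at most

$$\rho+p_i(t)\ln(2U^3/\rho)\le\rho+C\Lambda\,p_i(t).$$

Add these contributions by the chain rule, and apply (4), (5), and $Ts\rho=V$. This gives

$$I(f;W_T)\le2Ts\rho+(L+C\Lambda)\sum_{t<T}\sum_ip_i(t)\le CVL\Lambda^3.$$

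Comparison with (6) completes the proof. ■

### 6.3. Sums of many classes

Covering each summand separately is wasteful at coarse scales. Instead we pass from Rademacher averages to shattering, and from shattering to covers, as Srebro et al. (2010) and Foster and Rakhlin (2019) do. To match Lemma 1 we can afford only the first power of $K$. The splitting argument that achieves this is due to Rudelson and Vershynin (2006), and we prove the version we need.

For $f:X\to\mathbf R$, let

$$\|f\|_{*,Q}^2=\sum_xQ(x)\max_yf(x,y)^2.$$

LEMMA 4 Addition rule for coarse scales. *Let $G_1,\dots,G_s$ be classes of functions from $X$ into $[0,L]$, with pseudo dimensions at most $v_1,\dots,v_s\ge0$. For every $Q$ and every $\eta>0$,*

$$\ln\mathcal N(\eta,G_1+\dots+G_s,\|\cdot\|_{*,Q})\le\frac{CKL^2}{\eta^2}\Big(\sum_i\sqrt{v_i}\Big)^2\ln^3\Big(2+\frac{KsL}\eta\Big).$$

**Proof:** Let $M=sL$ and $\Lambda=\ln(2+KM/\eta)$. Let $\Theta$ be a finite $\eta$-separated subset of the sum. We may assume $|\Theta|\ge2$, which forces $\eta\le M$. Set

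$$\beta=\frac{\eta^2}{2M^2|X_H|},\qquad J=\lceil\log_2\log_2(16/\beta)\rceil,\qquad\tau=\frac\eta{4J}.$$

Then $J\le C\Lambda$ and $\ln(1/\beta)\le CK\Lambda$.

For distinct $f,g\in\Theta$,

$$\eta^2\le\eta^2/4+M^2\,Q\{x:\max_y|f(x,y)-g(x,y)|>\eta/2\}.$$

So if $x$ is drawn from $Q$ and $y$ uniformly, then $|f-g|>\eta/2$ at $(x,y)$ with probability at least $\beta$. Draw $N=\lceil16\ln|\Theta|/\beta\rceil$ such points independently. By the Chernoff bound, a given pair differs by more than $\eta/2$ at fewer than $\beta N/2$ of them with probability at most $e^{-\beta N/8}\le|\Theta|^{-2}$. Fix points for which this happens for no pair, and regard $\Theta$ as a subset of $[0,M]^N$.

*(a) Splitting.* Let $B\subseteq\Theta$ have at least two members, and draw $f,g$ independently and uniformly from $B$. They are distinct with probability at least $1/2$, so some coordinate $j$ has $\mathbf P(|f(j)-g(j)|>\eta/2)\ge\beta/4$.

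Let $a$ be a median of $f(j)$. One of the events $f(j)>a+\eta/4$ and $f(j)<a-\eta/4$ has probability at least $\beta/16$. We treat the first, as the second is its mirror image.

Let $q_l=\mathbf P(f(j)>a+l\tau)$. Since $q_0\le1/2$ and $q_J\ge\beta/16\ge2^{-2^J}$, some $l<J$ has $q_{l+1}\ge q_l^2$. The sets

$$B_-=\{f\in B:f(j)\le a+l\tau\},\qquad B_+=\{f\in B:f(j)>a+(l+1)\tau\}$$

are nonempty. Because $\sqrt{1-q_l}+q_l\ge1$, they satisfy

$$\sqrt{|B_-|}+\sqrt{|B_+|}\ge\sqrt{|B|}. \tag{7}$$

Let $\Gamma$ be the set of multiples of $\tau/2$ in $[0,M]$. The gap between the two sets contains some $w^*\in\Gamma$ such that $f(j)\le w^*$ on $B_-$ and $f(j)\ge w^*+\tau/2$ on $B_+$.

*(b) Counting.* Consider pairs $(S,w)$, where $S\subseteq\{1,\dots,N\}$ and $w\in\Gamma^S$. Say that $B$ *shatters* the pair if, for every $S'\subseteq S$, some $f\in B$ satisfies $f\ge w+\tau/2$ on $S'$ and $f\le w$ on $S\setminus S'$. Let $\nu(B)$ count the shattered pairs, including the empty pair.

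A pair shattered by both $B_-$ and $B_+$ cannot involve $j$, since that would require both $w(j)<w^*$ and $w(j)>w^*$. Extending such a pair by coordinate $j$ at level $w^*$ gives a pair shattered by $B$ but by neither part. Hence $\nu(B)\ge\nu(B_-)+\nu(B_+)$. Induction with (7) gives $\nu(\Theta)\ge\sqrt{|\Theta|}$.

Let $v\ge1$ be the largest size of $S$ in a pair shattered by $\Theta$. For that $S$, Lemma 2(c) applied to each summand gives

$$\frac{v\tau}4\le\mathbf E\max_{f\in\Theta}\sum_{j\in S}\sigma_jf(j)\le CL\sqrt v\,\sum_i\sqrt{v_i}.$$

Thus $v\le CL^2\Lambda^2\big(\sum_i\sqrt{v_i}\big)^2/\eta^2$.

Counting all pairs of size at most $v$ gives $\sqrt{|\Theta|}\le(eN|\Gamma|/v)^v$. Put $u=\ln|\Theta|/v$. Since $N\le18uv/\beta$,

$$u\le2\ln u+2\ln(18e|\Gamma|/\beta).$$

Now $2\ln u\le2u/e$ and $|\Gamma|\le9MJ/\eta$, so $u\le CK\Lambda$. Multiplying the bounds on $u$ and $v$ proves the lemma. ■

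### 6.4. The whole network

LEMMA 5 Covering the log losses. *For every distribution $Q$ on $X_O$ and $0<\eta\le nL$,*

$$\ln\mathcal N(\eta,F^\psi,\|\cdot\|_{2,Q})\le C\,\Phi L^3\lambda(\eta)^5/\eta^2.$$

**Proof:** Let $\kappa=\min\{r,\lfloor K\rfloor\}$ and $a=\min\{\kappa,\lfloor\eta/(3L)\rfloor\}$. We approximate $\ell_{f_1+\dots+f_n}$ in three steps, each of which moves it by at most $\eta/3$. A step with no nodes is skipped.

First, replace $f_1,\dots,f_a$ by fixed members of their classes. By (3), the change is at most $aL\le\eta/3$.

Second, replace $\sum_{i>\kappa}f_i$ by a nearest member of an $\eta/3$-cover of $\sum_{i>\kappa}F_i$ in $\|\cdot\|_{*,Q}$. By (3), the change is less than $\eta/3$. Each $i>\kappa$ has either $d_i=0$ or $i>K$, and in both cases $d_i\le\Phi/(Ki^2)$. Therefore

$$K\Big(\sum_{i>\kappa}\sqrt{d_i}\Big)^2\le\Phi\ln^2(en).$$

By Lemma 4 and $K\le nL$, this cover can be chosen with logarithmic size at most $C\Phi L^2\lambda(\eta)^5/\eta^2$.

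Third, for each outcome of the first two steps, let $f_0$ be the sum of the replacements. Apply Lemma 3 to the nodes $a<i\le\kappa$, at accuracy $\eta^2/(9nL)$. The functions being covered differ pointwise by at most $nL$, so the result is an $\eta/3$-cover in $\|\cdot\|_{2,Q}$. If there are any such nodes, then $a+1>\eta/(3L)$, and their total dimension is

$$\sum_{a<i\le\kappa}d_i\le\sum_{i>a}\frac\Phi{i^3}\le\frac{2\Phi}{(a+1)^2}\le\frac{18\,\Phi L^2}{\eta^2}.$$

Each of these covers therefore has logarithmic size at most $C\Phi L^3\lambda(\eta)^3/\eta^2$. Their union, over the outcomes of the second step, is the required cover. ■

### 6.5. The sample complexity of learning

THEOREM 1 Learning Bayesian nets at the optimal rate.

*(a) Let the classes of a fixed-structure net have pseudo dimensions at most $d_1\ge\dots\ge d_n$ and $(\epsilon/2n,\gamma)$-bounded approximations. Suppose that*

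$$m\ge\frac C{\epsilon^2}\left(\Phi L^3\lambda(\epsilon)^7+r^2L^2\ln\frac1\delta\right),$$

*a quantity that is $\tilde O((\Phi+r^2\ln(1/\delta))/\epsilon^2)$. Then, with probability at least $1-\delta$, every hypothesis that minimizes the empirical log loss over the approximations to within $\epsilon/8$ is within $\epsilon$ of optimal in $d_{KL}$.*

*(b) Let $n\ge10$, $0\le k\le n/2$, $d_1\le2^{n/8}$, and $\epsilon,\delta\le c$. There is a Boolean net with $n$ nodes, $k$ of them hidden, that satisfies the assumptions of (a) with $\gamma=e^{-21}/2$, and for which every learning algorithm needs at least $c\,(\Phi+r^2\ln(1/\delta))/\epsilon^2$ examples.*

**Proof:** (a) Write $\mathbf E^*$ for the sample average. Fix $\ell_0\in F^\psi$ whose expectation is within $\epsilon/8$ of the infimum over $F^\psi$, and let

$$\xi=\sup_{\ell\in F^\psi}\big(\mathbf E(\ell-\ell_0)-\mathbf E^*(\ell-\ell_0)\big).$$

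An approximate empirical minimizer has expected loss at most $\mathbf E\ell_0+\epsilon/8+\xi$. By Section 4.2, it suffices to show that $\xi\le\epsilon/4$ with probability at least $1-\delta$.

By symmetrization, $\mathbf E\xi$ is at most twice the expected Rademacher average of $F^\psi$. Lemmas 2(b) and 5 give

$$\mathbf E\xi\le C\alpha+C\sqrt{\frac{\Phi L^3\lambda(\alpha)^5}m}\int_\alpha^{nL}\frac{d\eta}\eta\le C\alpha+C\sqrt{\frac{\Phi L^3\lambda(\alpha)^7}m}.$$

Take $\alpha$ to be a small constant multiple of $\epsilon$. Our choice of $m$ then ensures $\mathbf E\xi\le\epsilon/8$.

Changing one example changes $\xi$ by at most $2rL/m$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbf P(\xi>\epsilon/4)\le\exp\left(-\frac{m\epsilon^2}{128\,r^2L^2}\right)\le\delta.$$

(b) Apply Lemma 1 once with the index $t$ that attains the maximum in $\Phi$, and once with $t=r$. One of the two nets has the stated property. ■

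The upper bound extends to continuous variables, for which (1) gives nothing once a continuous node is hidden. Suppose the $H_i$ consist of densities with values in $[\gamma,1/\gamma]$, and take the classes to be countable to avoid questions of measurability. After a constant is added, the members of $F_i$ have range $[0,2L]$.

The proof of Lemma 3 needs only $\Theta$ and the label sets to be finite, so it holds with integrals in place of sums. In Lemma 5 we take $\kappa=r$. The second step then concerns a single function, and Lemma 4 is not used. Part (a) follows with $\Phi=\max_ss^3d_s\le n^2d$.

## 7. Answers from outside the hypothesis class

Lemma 1 relies on the learner having to commit to a member of $H$. Without that requirement, both the cost of hidden nodes and one power of $1/\epsilon$ disappear.

We use the following case of Theorem 1 of van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2023). Let $x_1,\dots,x_m$ be independent draws from $P$, let $p$ be a fixed distribution, and let each distribution $q_t$ depend only on $x_1,\dots,x_{t-1}$. Suppose that, for some $B\ge1$, we always have

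$$\Big|\ln\frac{q_t}p\Big|\le B\qquad\text{and}\qquad\sum_{t=1}^m\ln\frac{p(x_t)+q_t(x_t)}{2q_t(x_t)}\le R. \tag{8}$$

Then, with probability at least $1-\delta$, the average $\bar q$ of the $q_t$ satisfies

$$d_{KL}(P,\bar q)\le d_{KL}(P,p)+\frac{2R+8B\ln(1/\delta)}m.$$

We build the $q_t$ from the normalized maximum likelihood distribution of Shtarkov (1987). Its normalizer is bounded one node at a time, in the spirit of Silander, Roos, Kontkanen, and Myllymäki (2008).

THEOREM 2 Learning with unrestricted answers. *Let the net be as in Theorem 1(a), and let $\epsilon\le1$. There is an algorithm, allowed to return any distribution on $X_O$, that comes within $\epsilon$ of the best net in $d_{KL}$ with probability at least $1-\delta$, using $\tilde O((d+r\ln(1/\delta))/\epsilon)$ examples.*

**Proof:** Let $m\ge d$, and define a distribution on $X_O^m$ by

$$\Pi(x_1,\dots,x_m)=\frac1S\sup_{h\in H}\prod_t\psi(h)(x_t),$$

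where $S$ is the normalizing constant. To bound $S$, move the supremum inside the sums over hidden values, where it factors over the nodes. Then sum out the nodes, children before parents. This gives $S\le\prod_iS_i$, where

$$S_i=\max_{\pi_1,\dots,\pi_m}\ \sum_{a_1,\dots,a_m\in X_i}\ \sup_{h_i\in H_i}\prod_th_i(a_t|\pi_t)$$

and the $\pi_t$ range over values of the parents of node $i$.

If $d_i=0$, then $S_i=1$. Otherwise let $\rho=d_i/m$, and group the members of $H_i$ by the values $\lceil-\ln h_i(a|\pi_t)/\rho\rceil$ for all $a$ and $t$. These values are determined by $N=m|X_i|\lceil L/\rho\rceil$ threshold comparisons. By Lemma 2(a), there are at most $(eN/d_i)^{d_i}$ groups. Within a group, every product is at most $e^{m\rho}=e^{d_i}$ times that of a fixed representative, and the representative's products sum to one. Hence $S_i\le(e^2N/d_i)^{d_i}$. Using $|X_i|\le e^L$ and the concavity of the logarithm, we obtain

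$$\ln S\le Cd\,\big(L+\ln(mn/d)\big). \tag{9}$$

Fix $p\in\psi(H)$ within $\epsilon/4$ of optimal in $\psi(H)$. For a string shorter than $m$, let $\Pi$ denote its probability as a prefix. We need two properties.

- Every string has $\Pi(x_1,\dots,x_t)\ge S^{-1}\prod_{j\le t}p(x_j)$. This follows by summing over continuations.
- Every ratio $\Pi(x\mid x_1,\dots,x_t)/p(x)$ lies in $[e^{-2rL},e^{2rL}]$. Indeed, by (3), $\Pi(x_1,\dots,x_t,x)$ is within a factor $e^{rL}$ of $p(x)$ times a quantity independent of $x$.

For $I\subseteq\{1,\dots,t\}$, let $x_I$ be the corresponding subsequence of the sample. Define recursively

$$w_t(I)=2^{-t}\,\Pi(x_I)\prod_{j\le t,\ j\notin I}q_j(x_j),\qquad w_t=\sum_Iw_t(I),\qquad q_{t+1}(x)=\sum_I\frac{w_t(I)}{w_t}\,\Pi(x\mid x_I).$$

Separating the subsets that contain $t+1$ from those that do not shows that $w_{t+1}=w_t\,q_{t+1}(x_{t+1})$. Since $w_0=1$, the first property gives

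$$\prod_tq_t(x_t)=w_m\ge\frac1S\prod_t\frac{p(x_t)+q_t(x_t)}2.$$

Together with the second property, this establishes (8) with $R=\ln S$ and $B=2rL$. By (9), the excess of $\bar q$ over $p$ is at most $\epsilon/4$, with probability at least $1-\delta$, once

$$m\ge\frac C\epsilon\left(d\Big(L+\ln\frac{nL}\epsilon\Big)+rL\ln\frac1\delta\right).$$

Adding the $\epsilon/4$ lost in choosing $p$ and the $\epsilon/2$ lost in Section 4.2 proves the theorem. ■

## 8. Questions for further study

Hidden nodes do not enlarge the covering bound for the log losses at fine scales, apart from logarithms. They do allow a group of nodes to produce many large changes in the loss. When the $d_i$ are equal, this multiplies the worst-case leading term by $\min\{n,K\}$, and only for learners confined to the class.

The hard networks of Section 5 use specially designed classes. It would be useful to know whether (2) is also tight for tables or noisy-OR nodes with few parents and some hidden variables. The logarithmic factors in Theorem 1 have not been optimized, and we have not shown that the confidence term in Theorem 2 is necessary. Finally, neither of our algorithms is efficient in general, and it remains to find natural classes with hidden nodes for which these sample sizes can be attained in polynomial time.
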